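# Adaptive versus coordinate indices in varying-coefficient linear models with independent regressors

Claude

*Autonomous unpublished manuscript*

**Contents**

Abstract
1. Introduction
2. Overview of related results
3. Additive regression surfaces
4. Regression surfaces with interactions
5. Examples

Appendix: Proofs of Theorems 1 and 2

References

## Abstract

The index of a varying-coefficient linear model is either one of the $d$ regressors or, in the adaptive version, a freely chosen linear combination of them. We ask how many coordinate indices an adaptive index is worth, as measured by the least squares error in approximating a regression surface. Suppose that the regressors are independent and the surface is additive. For normal regressors, the best $2k$ coordinates always do at least as well as the best $k$ linear combinations, and $2k$ cannot be reduced. For log-concave regressors the same comparison holds with 2 replaced by an absolute constant. Neither result involves the dimension or any smoothness assumption. In contrast, for identically distributed regressors with finite variance and no exponential moment, one adaptive index can beat any $d-1$ coordinates. Among laws with finite variance, regular tails and a density bounded below on some interval, an adaptive index is worth boundedly many coordinates exactly when an exponential moment exists. The log-concave result extends to surfaces in which each regressor interacts with at most $\Delta$ others, with a constant depending on $\Delta$.

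**Keywords:** additive models; heavy tails; Hoeffding decomposition; least squares approximation; leverage scores; smoothing index; varying-coefficient linear models.

## 1 Introduction

A regression surface in many variables can be estimated only if some low-dimensional structure is imposed. Additive models (Stone, 1985) and classical varying-coefficient models (Chen and Tsay, 1993; Hastie and Tibshirani, 1993) look for this structure in the given coordinates. Index models look for it in linear combinations of the coordinates. The second approach gives a larger class of functions, at the price of a non-convex search and a fit which is harder to interpret. It is therefore useful to know what the larger class gains.

Let $G(\mathbf x)=E(Y\mid \mathbf X=\mathbf x)$, where $\mathbf X$ is a $d\times1$ random vector. Consider approximations to $G$ of the form

$$g(\mathbf x)=g_0(\mathbf B^T\mathbf x)+\sum_{j=1}^d g_j(\mathbf B^T\mathbf x)\,x_j, \tag{1.1}$$

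where $\mathbf B$ is a $d\times k$ matrix. We call the $k$ indices *adaptive* if $\mathbf B$ is unrestricted, and *coordinate indices* if each of them is one of the regressors. Fan, Yao and Cai (2000) proposed choosing an adaptive index so that (1.1) is the least squares approximation to $G$, whether or not $G$ has this form.

Two details of their paper suggest a question. Their Remark 1 considers $x_1^2+x_2^2$ with independent uniform regressors, for which the best index is simply a coordinate. On the other hand, $x_1^2-x_2^2$ belongs to the exceptional quadratic family in their identifiability theorem. It is fitted exactly by the single index $x_1+x_2$, whereas two coordinate indices are needed. Thus an adaptive index can be worth two coordinates even when there is no interaction. Can it be worth more? With hundreds of regressors, one index might capture a small part of each nonlinear effect, and these parts might add up to a large gain.

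We answer this for independent regressors. If they are normal, $k$ adaptive indices never approximate an additive surface better than $2k$ coordinate indices. If they are log-concave, a fixed multiple of $k$ coordinates suffices, although the multiple can exceed two. No constant factor is lost in the error. If the regressors have a common law with finite variance and no exponential moment, no multiple suffices. We also treat surfaces in which each regressor interacts with a bounded number of others, and obtain from them a bound for arbitrary surfaces.

The closest earlier work is that of Johnson and Barron (2004) and Johnson (2020). They bounded how nearly additive a nonlinear function of $X_1+\cdots+X_d$ can be. The present results go further in three respects:

(a) They cover any number of indices with arbitrary weights, and the coefficient of every regressor may vary.

(b) They need neither finite Fisher information nor a Poincaré inequality, so that uniform regressors, for example, are included.

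(c) They allow interactions, and compare the errors of two model classes for each individual surface.

Related results are reviewed in §2. Additive surfaces are treated in §3 and interactions in §4. The examples in §5 show what the conditions are needed for. The theorems are proved in the Appendix.

## 2 Overview of related results

### 2.1 Adaptive varying-coefficient models

The theory of (1.1) has concentrated on estimation with $k=1$. Xia and Li (1999) studied a cross-validation estimator, Lu, Tjøstheim and Yao (2007) proved root-$n$ consistency of the estimated index, and Xue and Wang (2012) developed empirical likelihood inference. We have not found a comparison of the approximation errors of adaptive and coordinate indices in this literature.

### 2.2 Ridge functions and additive functions

Let $X_1,\dots,X_d$ be independent and identically distributed. For a function $g$ of their sum, divide the variance of the interactions of $g$ by the total variance of its nonlinear main effects. Let $\Theta^{(d)}$ be the infimum of this ratio. It measures the gap below the maximal correlation computed by Dembo, Kagan and Shepp (2001).

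Extending an inequality of Brown (1982) for normal variables, Johnson and Barron (2004) showed in effect that

$$\Theta^{(d)}\ge (d-1)/(2\,\mathcal I\,C_P), \tag{2.1}$$

where $\mathcal I$ is the Fisher information and $C_P$ the Poincaré constant of $X_1$. Their basic two-variable inequality allows different marginal laws, and they noted a vector version. Artstein, Ball, Barthe and Naor (2004) obtained related bounds for the entropy of weighted sums. Johnson (2020) introduced $\Theta^{(d)}$ and proved that $\Theta^{(2)}>0$ forces all moments to be finite. In the opposite direction, Hoyt and Owen (2020) bounded from above the mean interaction order of Lipschitz ridge functions of normal variables.

### 2.3 Sources of the methods

Johnson and Barron recover the derivative of a main effect by testing the interactions against the score of the other variables. We use a finite-difference form of this idea with two separate groups of variables. Smooth components are extracted from the marginal laws by splitting, as in Nummelin (1978) and Bally and Caramellino (2016). The groups are chosen at random and controlled by the leverage score argument of Cohen *et al.* (2015), which we extend to pairs of rows. The proof for normal regressors is a least squares analogue of Tao's (2016) lemma on the slice rank of diagonal tensors. The proof for heavy tails uses truncated exponential moments in the manner of Foss and Korshunov (2007).

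## 3 Additive regression surfaces

### 3.1 Approximation errors and conditions

Throughout, $X_1,\dots,X_d$ are independent, with laws $\mu_1,\dots,\mu_d$ of finite positive variance. We write $\|f\|^2=Ef(\mathbf X)^2$ and assume $\|G\|<\infty$ and $k\ge1$. Let $\mathcal F(\mathbf B)$ be the class of square integrable functions (1.1) with Borel coefficient functions. Define

$$\mathcal E^{\rm ad}_k(G)=\inf_{\mathbf B\in\mathbb R^{d\times k}}\ \inf_{g\in\mathcal F(\mathbf B)}\|G-g\|^2 .$$

Let $\mathcal E^{\rm co}_m(G)$ be the corresponding infimum over models with at most $m$ coordinate indices. Neither quantity is changed by a separate affine transformation of each regressor.

Every square integrable $f$ has an orthogonal decomposition

$$f=f_{\rm lin}+\sum_{\emptyset\ne e\subset\{1,\dots,d\}}f_e. \tag{3.1}$$

Here $f_{\rm lin}$ is the projection of $f$ on the affine functions, and the $f_e$ are the Hoeffding (1948) components of $f-f_{\rm lin}$. Thus $f_e$ depends only on $\mathbf X_e=(X_j)_{j\in e}$ and integrates to zero in each of its arguments. The function $f_{\{j\}}$ is the *nonlinear main effect* of $X_j$.

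The surface $G$ is additive if $G_e=0$ whenever $e$ has more than one element. In that case put $v_j=\|G_{\{j\}}\|^2$, with ordered values $v_{(1)}\ge\cdots\ge v_{(d)}$. Then

$$\mathcal E^{\rm co}_m(G)=\sum_{j>m}v_{(j)}. \tag{3.2}$$

Indeed, if the indices are $\mathbf X_J$, the terms $G_{\{j\}}$ with $j\notin J$ are orthogonal to the model, and all the other terms belong to it.

We use the following conditions, with constants $\varepsilon>0$ and $L\ge1$. They need hold only after an affine transformation of each regressor.

**(C1)** $P(X_j\in A)\ge\varepsilon\,{\rm Leb}(A)$ for all $j$ and all Borel sets $A\subset[-1,1]$.

**(C2)** $P(\pm X_j>t+L)\le\frac12P(\pm X_j>t)$ for all $j$, all $t\ge0$ and both signs.

These conditions allow atoms, discontinuous densities and gaps in the support.

**Remark 1.** Every log-concave density $f$ satisfies (C1) and (C2) with $\varepsilon=1/16$ and $L=3$. To see this, let $F$ be the distribution function, move the median to 0, and rescale so that $f(0)=1/8$. The function $p\mapsto f\{F^{-1}(p)\}$ is positive and concave on $(0,1)$, since its derivative is $(\log f)'\{F^{-1}(p)\}$. Hence
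$$\min(F,1-F)/4\le f\le1/4.$$
It follows that $1/4\le F\le3/4$ and $f\ge1/16$ on $[-1,1]$, and that the hazard rate of each tail is at least $1/4$.

### 3.2 The number of coordinates needed

**Theorem 1.** (i) If the regressors are normal, then for every additive $G$ and all $d$ and $k$,

$$\mathcal E^{\rm co}_{2k}(G)\le\mathcal E^{\rm ad}_k(G). \tag{3.3}$$

When $d\ge2k$, the number $2k$ cannot be replaced by $2k-1$.

(ii) Under (C1) and (C2) there is an integer $c$, depending only on $\varepsilon$ and $L$, such that for every additive $G$ and all $d$ and $k$,

$$\mathcal E^{\rm co}_{ck}(G)\le\mathcal E^{\rm ad}_k(G). \tag{3.4}$$

For log-concave regressors $c$ is an absolute constant.

(iii) Suppose that the regressors have a common law with finite variance, and that $Ee^{\lambda|X_1|}=\infty$ for all $\lambda>0$. For every $d\ge2$ and $\eta>0$ there is a bounded additive $G$ with
$$\mathcal E^{\rm co}_{d-1}(G)=1\quad\text{and}\quad\mathcal E^{\rm ad}_1(G)\le\eta.$$

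For regressors with common law $\mu$, let $c(\mu)$ be the least integer for which (3.4) holds for all $d$, $k$ and additive $G$. Put $c(\mu)=\infty$ if there is none. Thus $c(\mu)=2$ for the normal law. Say that $\mu$ has *regular tails* if, for each sign, either $P(\pm X_1>t)$ vanishes eventually or $P(\pm X_1>t+1)/P(\pm X_1>t)$ converges as $t\to\infty$.

**Corollary 1.** Suppose that $\mu$ has finite variance and regular tails, and dominates a positive multiple of Lebesgue measure on some interval. Then $c(\mu)<\infty$ if and only if $Ee^{\lambda|X_1|}<\infty$ for some $\lambda>0$.

Necessity follows from Theorem 1(iii). For sufficiency, an exponential moment prevents either tail ratio from converging to 1. Both tails therefore shrink by a fixed factor in each unit step beyond some point. After the affine transformation which gives (C1), condition (C2) holds for large $L$, and Theorem 1(ii) applies.

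For example, $c(\mu)$ is finite for all beta and gamma laws and for finite normal mixtures. It is infinite for the log-normal law, although all moments of that law are finite.

**Remark 2.** By (3.2) and (3.4),
$$\sum_{j>ck}v_{(j)}\le\mathcal E^{\rm ad}_k(G)\le\sum_{j>k}v_{(j)}.$$
The outcome of the search over all $\mathbf B$ is thus bracketed by quantities computed from $d$ univariate regressions. The function whose error is the left-hand side is affine apart from at most $ck$ univariate terms, so fitting it requires only one-dimensional smoothing.

## 4 Regression surfaces with interactions

Fix a graph on $\{1,\dots,d\}$ in which each vertex has at most $\Delta$ neighbours. Its edges indicate which regressors may interact. Let $\mathcal K$ be the family of its non-empty cliques, including the single vertices, and put

$$\tau(f)^2=\sum_{e\notin\mathcal K}\|f_e\|^2 .$$

For the graph without edges, $\tau(f)$ is the distance from $f$ to the additive functions. For a path, it is the distance to the functions $\sum_jf_j(x_j,x_{j+1})$.

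**Theorem 2.** Assume (C1) and (C2). There are constants $C_0$ and $C_1$, depending only on $\varepsilon$, $L$ and $\Delta$, with the following properties.

(i) For every $d\times k$ matrix $\mathbf B$ there is a family $\mathcal K_0\subset\mathcal K$ with at most $C_0k$ members such that

$$\sum_{e\in\mathcal K\setminus\mathcal K_0}\|g_e\|\le(C_0k)^{1/2}\,\tau(g)\qquad\text{for all }g\in\mathcal F(\mathbf B). \tag{4.1}$$

(ii) For every square integrable $G$ and every integer $m>C_1k$,

$$\mathcal E^{\rm co}_m(G)\le\mathcal E^{\rm ad}_k(G)+\frac{m}{m-C_1k}\,\tau(G)^2 . \tag{4.2}$$

**Remark 3.** (i) The left-hand side of (4.1) is a sum of norms, whereas orthogonality controls only the sum of their squares. This is why small gains on many regressors cannot accumulate. A function of the form (1.1) can spread its nonlinearity over many cliques only by creating much larger interactions outside the graph.

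(ii) Take the graph without edges in (4.2). For an arbitrary surface, the advantage of $k$ adaptive indices over $m$ coordinates is then at most $1+O(k/m)$ times the interaction variance, provided $m\ge2C_1k$.

(iii) Let the regressors be identically distributed, and let $g$ be a function of their sum. Its main effects have equal norms, so (4.1) gives $\Theta^{(d)}\ge(d-C_0)^2/(C_0d)$ for $d>C_0$. This is the order of (2.1), under (C1) and (C2) alone. The function used to prove Theorem 1(iii) is also a function of the sum. It shows that $\Theta^{(d)}>0$ for some $d\ge2$ requires an exponential moment, which strengthens the moment condition of Johnson (2020).

**Remark 4.** The results concern approximation errors under independent regressors. They do not cover the lagged values of a dependent series. Apart from the constant in (3.3), we have not tried to find best constants.

## 5 Examples

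**Example 1.** Let the regressors be uniform on $[0,1]$ and let $G=\sum_jx_j^2$. For $d=2$ this is the surface in Remark 1 of Fan, Yao and Cai (2000). Here $v_j=1/180$, so $\mathcal E_k^{\rm ad}(G)\ge(d-ck)/180$. Any $k$ indices explain at most a fraction $ck/d$ of the nonlinear variation.

**Example 2.** The factor 2 does not extend to all log-concave laws. Let the common law $\mu$ have mean 0, variance 1, third moment $\gamma$ and a finite fourth moment. Put $\kappa=EX_1^4-\gamma^2-1$ and assume $\kappa>0$. Let $d$ be even, and let $s_1,\dots,s_d$ be signs with sum zero. The surface $G=\sum_js_j(x_j^2-\gamma x_j-1)$ has $v_j=\kappa$. The function

$$g=\Big(\sum_jx_j-\gamma\Big)\sum_js_jx_j=G+\sum_{i<j}(s_i+s_j)x_ix_j$$

has one index, and the last sum has squared norm $d(d-2)$. The best multiple of $g$ has error $\kappa\{d-d\kappa/(\kappa+d-2)\}$. Comparing this with (3.2) as $d\to\infty$ gives $c(\mu)\ge\kappa$. Hence $c(\mu)\ge4$ for the exponential law and $c(\mu)\ge5$ for the Laplace law. The same $\kappa$ appears in Johnson (2020, Lemma 3.3).

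**Example 3.** Let the regressors be standard normal and let $G=(x_1+\cdots+x_d)^2$. Then $\mathcal E_1^{\rm ad}(G)=0$, and $\mathcal E_m^{\rm co}(G)=2(d-m)^2$ for $m\le d$. For the complete graph $\tau(G)=0$, so $C_1$ must grow with $\Delta$. For the graph without edges $\tau(G)^2=2d(d-1)$. Letting $d\to\infty$ shows that the factor multiplying $\tau(G)^2$ in (4.2) cannot be replaced by a number below 1.

**Example 4.** The uniform law on $\{0,1,2\}$ satisfies (C2) but not (C1). The index $\sum_j3^jx_j$ determines $\mathbf x$, so one index fits every surface and $c(\mu)=\infty$.

Nor can (C2) be replaced by a moment condition. Let $\mu$ spread half its mass uniformly on $[-1,1]$ and put the rest on the points $n!$, $n\ge2$. Choose the masses positive but so small that all exponential moments exist. Let $G=\sum_jI(x_j\ge n!)$ and $p_n=P(X_1\ge n!)$. For fixed $d$ and large $n$, $G$ equals $I(\sum_jx_j\ge n!-d)$ unless at least two regressors reach $n!$. Thus $\mathcal E_1^{\rm ad}(G)=O(p_n^2)$ while $v_j\sim p_n$, and again $c(\mu)=\infty$. Some regularity of the tails is therefore needed in Corollary 1.

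## Appendix: Proofs of Theorems 1 and 2

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\circ$ for the entrywise product, and $\mathbf 1_j$ for the $j$-th coordinate vector. The letter $C$ denotes constants depending only on $\varepsilon$, $L$ and $\Delta$.

**Proof of Theorem 1(i).** Standardize the regressors, and let $H_n$ be the orthonormal Hermite polynomials. Write $G_{\{j\}}=\sum_{n\ge2}a_{jn}H_n(x_j)$. The span of the Hermite products of total degree $n$ is isometric to the space of symmetric tensors of order $n$. Under this isometry $H_n(\mathbf a^T\mathbf x)$ corresponds to $\mathbf a^{\otimes n}$ for every unit vector $\mathbf a$.

Let $\mathbf P$ be the projection on the column space of $\mathbf B$, and let $\mathbf Q=\mathbf I-\mathbf P$. Any $g\in\mathcal F(\mathbf B)$ is affine in $\mathbf{Qx}$ for fixed $\mathbf{Px}$. It is therefore orthogonal to all Hermite products of degree at least 2 in orthonormal coordinates for $\mathbf{Qx}$. Hence its tensors of order $n\ge2$ are annihilated by $\mathbf Q\otimes\mathbf Q\otimes\mathbf I^{\otimes(n-2)}$. Applying these projections to the tensors of $G-g$ gives

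$$\|G-g\|^2\ge\sum_{i,j}Q_{ij}^2V_{ij},\qquad V_{ij}=a_{i2}a_{j2}+I(i=j)\sum_{n\ge3}a_{jn}^2 . \tag{A.1}$$

The matrix $\mathbf V$ is non-negative definite with diagonal entries $v_j$. Write $\mathbf V=\mathbf D\mathbf V_0\mathbf D$, where $\mathbf D={\rm diag}(v_j^{1/2})$ and $\mathbf V_0$ is a correlation matrix. Let $\mathbf M=\mathbf Q\circ\mathbf V_0$. By Schur's product theorem, both $\mathbf M$ and $\mathbf I-\mathbf M=\mathbf P\circ\mathbf V_0$ are non-negative definite. Also ${\rm tr}\,\mathbf M\ge d-k$.

The bound in (A.1) equals $|\mathbf M^{1/2}\mathbf D-\mathbf M^{1/2}\mathbf{DP}|^2$. Let $\mathbf Q'$ be the projection on the orthogonal complement of the range of $\mathbf M^{1/2}\mathbf{DP}$. Multiplying on the left by $\mathbf Q'$, we obtain

$$\|G-g\|^2\ge|\mathbf Q'\mathbf M^{1/2}\mathbf D|^2=\sum_jv_jN_{jj},\qquad \mathbf N=\mathbf M^{1/2}\mathbf Q'\mathbf M^{1/2}.$$

Now $0\le N_{jj}\le1$. Since $\mathbf I-\mathbf Q'$ has rank at most $k$,
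$${\rm tr}\,\mathbf N={\rm tr}\,\mathbf M-{\rm tr}\{(\mathbf I-\mathbf Q')\mathbf M\}\ge d-2k.$$
Hence $\sum_jv_jN_{jj}\ge\sum_{j>2k}v_{(j)}$, which proves (3.3).

Finally, $G=\sum_{i\le k}(x_{2i-1}^2-x_{2i}^2)$ is fitted exactly with the indices $x_{2i-1}+x_{2i}$, while $\mathcal E^{\rm co}_{2k-1}(G)>0$. □

**Proof of Theorem 1(ii).** Apply Theorem 2(ii) to the graph without edges, with an integer $c>C_1$, and use Remark 1. □

**Proof of Theorem 1(iii).** Changing signs if necessary, assume that $E\exp(\lambda X_1^+)=\infty$ for all $\lambda>0$. Fix $\delta>0$. For each $\lambda>0$, choose $t$ by continuity so that

$$\phi(x)=\exp\{\lambda\min(x^+,t)\}\quad\text{satisfies}\quad E\phi(X_1)^2=1+\delta .$$

As $\lambda\to0$, the function $\phi-1$ tends to 0 pointwise and is bounded in $L^2(\mu_1)$, so it tends to 0 weakly. Consequently $E\phi(X_1)\to1$, $E\{\phi(X_1)-1\}^2\to\delta$, and the affine projection of $\phi-1$ tends to 0. For $G=\sum_j\{\phi(x_j)-1\}$ we thus have $v_j\to\delta$ and $\|G\|^2\to d\delta$.

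Let $Z=\sum_jX_j$ and $g=\phi(Z)-1$. Since $\log\phi$ is subadditive and $\lambda$-Lipschitz,

$$\phi(X_j)e^{-\lambda|Z-X_j|}\le\phi(Z)\le\prod_i\phi(X_i).$$

The upper bound and $\phi\ge1$ give $E\phi(Z)\to1$ and $\|g\|^2\le(1+\delta)^d-1$. The lower bound and independence give $\liminf E\phi(Z)\phi(X_j)\ge1+\delta$. Hence $\liminf E(Gg)\ge d\delta$, and

$$\limsup_{\lambda\to0}\frac{\|G-g\|^2}{v_1}\le\frac{(1+\delta)^d-1-d\delta}{\delta}.$$

This is less than $\eta$ for small $\delta$. Dividing $G$ and $g$ by $v_1^{1/2}$ completes the proof. □

Theorem 2 rests on three lemmas. The first treats three groups of variables whose sum is the index.

**Lemma A.1.** Let $T=4L$, and let $\mu$ be a product of $n\le\Delta+1$ laws satisfying (C1) and (C2). Give $\mathbb R^n\times[-T,T]^{2n}$ the measure $\mu(dx)\,ds\,dt$. Let $\Phi$ be a Borel function on a Borel set $D$ of full measure. Suppose that, for every $z$, $\Phi$ agrees with an affine function on $D\cap\{x+s+t=z\}$. If

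$$\Phi(x,s,t)=h(x)+H(s)+K(t)+R(x,s,t)$$

almost everywhere, with square integrable terms, then

$$\inf_{\ell\ {\rm affine}}\int(h-\ell)^2d\mu\le C\rho^2,\qquad\text{where }\rho^2=\int R^2\,d\mu\,ds\,dt .$$

**Proof.** First let $n=1$. For $0<\alpha\le1$, the points

$$(x,s,t),\quad(x-\alpha,s+\alpha,t),\quad(x,s+\alpha,t-\alpha),\quad(x-\alpha,s+2\alpha,t-\alpha)$$

form a parallelogram on which $x+s+t$ is constant. Summing over them with signs $+,-,-,+$ eliminates $\Phi$, $h$ and $K$. Squaring, integrating with $x,t\in[0,1]$, and using (C1), we get

$$\int_{-T}^{T-2\alpha}\{H(s+2\alpha)-2H(s+\alpha)+H(s)\}^2ds\le16\rho^2/\varepsilon .$$

Whitney's inequality, with the scaling property of the modulus of smoothness, states that the squared $L^2[-T,T]$ distance from $H$ to the affine functions is at most a constant depending on $T$ times the supremum of this integral over $0<\alpha\le1$ (DeVore and Lorentz, 1993, Chapters 2 and 6). Subtract the affine part of $H$ from $\Phi$ and add the remainder to $R$. This multiplies $\rho$ by at most $C$, so we may assume $H=0$.

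For $m\in\mathbb Z$, let $\ell_m$ be a best affine approximation to $h$ in $L^2(\mu)$ on the window $W_m=[(m-3)L,(m+3)L]$. Let $\sigma_m$ be the norm of the error there. For fixed $t$ and $y=x+s$, the function $\Phi-K$ is affine in $x$ for $|x-y|\le T$. This interval contains $W_m$ when $mL\le y\le(m+1)L$. Integrating over $y$ and $t$ gives

$$\sum_m\sigma_m^2\le C\rho^2 . \tag{A.2}$$

We now join the local approximations. For $i\ge0$ put $J_i=(iL,(i+1)L]$ and $F_i=\mu(iL,\infty)$. By (C2), $F_{i+1}\le F_i/2$ and $\mu(J_i)\ge F_{i+1}$.

For $m\ge1$, the set $W_m\cap W_{m-1}$ contains two sets at distance at least 1 from each other, each of mass at least $\varepsilon F_m/2$. For $m\ge3$ take $J_{m-3}$ and $J_{m-1}$, and for $m=1,2$ take $[-1,-\frac12]$ and $[\frac12,1]$. The norm of $\ell_m-\ell_{m-1}$ on $W_m\cap W_{m-1}$ is at most $\sigma_m+\sigma_{m-1}$. If $F_m>0$, each of the two sets therefore contains a point at which
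$$|\ell_m-\ell_{m-1}|\le C(\sigma_m+\sigma_{m-1})F_m^{-1/2}.$$
Extrapolating linearly from these points and using $\mu(J_i)\le2^{m-i}F_m$, we find

$$\|\ell_m-\ell_{m-1}\|_{L^2(J_i,\mu)}\le C(1+i-m)\,2^{(m-i)/2}(\sigma_m+\sigma_{m-1}),\qquad i\ge m .$$

This holds trivially if $F_m=0$. On $J_i$ write $h-\ell_0=(h-\ell_i)+\sum_{m=1}^i(\ell_m-\ell_{m-1})$. Young's convolution inequality and (A.2) give $\int_{x>0}(h-\ell_0)^2d\mu\le C\rho^2$. The negative half-line is treated symmetrically with the same $\ell_0$, and the point 0 lies in $W_0$. This proves the case $n=1$.

For general $n$, let $A_i$ be the projection in $L^2(\mu)$ on the functions which are affine in $x_i$. Fix all $(x_l,s_l,t_l)$ with $l\ne i$, apply the case $n=1$, and integrate. This gives $\|h-A_ih\|\le C\rho$. The $A_i$ commute, so $\tilde h=A_1\cdots A_nh$ is a polynomial of degree at most one in each variable, and $\|h-\tilde h\|\le C\rho$. Absorb $h-\tilde h$ into $R$.

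Now use the parallelogram at $(x,s,t)$ with sides $(\alpha,-\alpha,0)$ and $(\alpha,0,-\alpha)$, where $s,t\in[0,1]^n$. It eliminates $\Phi$, $H$ and $K$, and gives

$$\int_{[0,1/2]^n}\int_{[-1,0]^n}\{\tilde h(x+2\alpha)-2\tilde h(x+\alpha)+\tilde h(x)\}^2dx\,d\alpha\le C\rho^2 .$$

The left-hand side is a squared seminorm on a finite-dimensional space of polynomials, and it vanishes only on the affine ones. Thus the coefficients of degree at least 2 in $\tilde h$ are bounded by $C\rho$. Condition (C2) bounds the second moments of the marginals of $\mu$, and the lemma follows. □

The second lemma shows that a change in almost any regressor can be imitated, as far as the indices are concerned, by a small change in a random set of other regressors. Its first two bounds are versions of Theorem 1 of Cohen *et al.* (2015).

**Lemma A.2.** Let $\mathbf b_j\in\mathbb R^k$ for $j$ in a finite set $V$, and let $0<\eta\le1$. Let $I$ contain each element of $V$ independently with probability $p\in(0,1)$. Call $j\in V\setminus I$ *regular* if $\mathbf b_j=\sum_{l\in I}u_l\mathbf b_l$ has a solution of norm at most $\eta$, and then let $\mathbf u_j$ be the shortest solution. With sums taken over regular elements,

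$$E\,\#\{j\in V\setminus I\text{ not regular}\}\le\frac{2k}{p\eta^2},\qquad E\sum_j|\mathbf u_j|^2\le\frac{2k}p,$$

$$E\sum_{i,j}|\mathbf u_i\circ\mathbf u_j|^2\le E\sum_{i,j}(\mathbf u_i^T\mathbf u_j)^2\le\frac{18k}{p^2}.$$

**Proof.** For $S\subset V$, let $\mathcal C_S\subset\mathbb R^S$ be the column space of the matrix with rows $\mathbf b_l^T$, $l\in S$. Let $\mathbf P^S$ be the projection on it. Then ${\rm tr}\,\mathbf P^S=|\mathbf P^S|^2\le k$.

Let $J$ be a set of elements outside $I$ whose equations are solvable. Let $\mathbf U$ have their shortest solutions as columns; these lie in $\mathcal C_I$. The orthogonal complement of $\mathcal C_{I\cup J}$ is the orthogonal sum of $\mathcal C_I^\perp\times\{0\}$ and $\{(-\mathbf{Ua},\mathbf a):\mathbf a\in\mathbb R^J\}$. So the $J\times J$ block of $\mathbf P^{I\cup J}$ is $\mathbf I-(\mathbf I+\mathbf U^T\mathbf U)^{-1}$.

In particular, $P_{jj}^{I\cup\{j\}}=|\mathbf u|^2/(1+|\mathbf u|^2)$ if the shortest solution for $j$ is $\mathbf u$. This entry is 1 if there is no solution. It is therefore at least $|\mathbf u_j|^2/2$ for regular $j$, and at least $\eta^2/2$ otherwise. For distinct regular $i$ and $j$, the determinant of the $2\times2$ matrix $\mathbf I+\mathbf U^T\mathbf U$ is at most 4. Hence $|\mathbf u_i^T\mathbf u_j|\le4|P_{ij}^{I\cup\{i,j\}}|$.

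Adding one element to a value of $I$ multiplies its probability by $p/(1-p)$. Therefore

$$E\sum_{j\notin I}P_{jj}^{I\cup\{j\}}=\frac{1-p}p\,E\sum_{j\in I}P^I_{jj}\le\frac kp,\qquad E\sum_{i\ne j;\ i,j\notin I}\big(P_{ij}^{I\cup\{i,j\}}\big)^2\le\frac k{p^2}.$$

These give the three numerical bounds, using $|\mathbf u_j|^4\le|\mathbf u_j|^2$ for the terms with $i=j$. Finally, $\sum_{i,j}(\mathbf u_i^T\mathbf u_j)^2$ is the sum of the squares of all entries of $\sum_j\mathbf u_j\mathbf u_j^T$, while $\sum_{i,j}|\mathbf u_i\circ\mathbf u_j|^2$ is the sum of the squares of its diagonal entries. □

The third lemma measures the cost of shifting variables with the density $\psi(y)=\frac{315}{256}(1-y^2)^4$ on $[-1,1]$.

**Lemma A.3.** Let $\mathbf a$ be a finite vector with non-negative entries and $|\mathbf a|\le1/4$. Let $\mathbf W_{\mathbf a}$ have independent components, the $l$-th having density $\psi$ conditioned on $|y|\le1-2a_l$. For $\mathbf c$ with $|c_l|\le a_l$ for all $l$, let $p_{\mathbf a,\mathbf c}$ be the density of $\mathbf W_{\mathbf a}+\mathbf c$ relative to $\prod_l\psi(y_l)$. These densities are bounded uniformly in $\mathbf c$. For any two such pairs,

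$$\big|E_\psi(p_{\mathbf a,\mathbf c}-1)(p_{\mathbf a',\mathbf c'}-1)\big|\le C\big(|\mathbf c^T\mathbf c'|+|\mathbf a\circ\mathbf a'|\big),$$

where $E_\psi$ refers to the product density and $C$ is absolute.

**Proof.** In one dimension the relative density is
$$\pi(y)=\frac{\psi(y-c)\,I(|y-c|\le1-2a)}{Z_a\,\psi(y)},$$
where $1/2\le Z_a\le1$ and $1-Z_a\le Ca^5$. Put $\delta(y)=1-|y|$ and $\xi=-\psi'/\psi$. Then $\psi$ is comparable to $\delta^4$, $|\xi|\le C/\delta$ and $|\psi''|\le C\delta^2$.

Wherever $\pi(y)\ne0$ we have $\delta(y)\ge a$, and hence $\delta(y-c)\le2\delta(y)$. Thus $\pi\le C$.

On $\{\delta\ge3a\}$ the indicator equals 1, and Taylor's formula gives $|Z_a\pi-1-c\xi|\le Ca^2/\delta^2$. On $\{\delta<3a\}$ the same quantity is at most $C(1+a/\delta)$. The integrals of its square against $\psi$ over the two regions are $O(a^4)$ and $O(a^5)$. Hence

$$\pi=1+c\xi+\zeta,\qquad E_\psi\xi=E_\psi\zeta=0,\qquad E_\psi\zeta^2\le Ca^4 .$$

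The expectation in the lemma is therefore $\prod_l(1+z_l)-1$, where
$$z_l=c_lc_l'\,E_\psi\xi^2+O\{a_la_l'(a_l+a_l')\}.$$
The Cauchy–Schwarz inequality gives $\sum|z_l|\le C$ and
$$\Big|\sum z_l\Big|+\sum z_l^2\le C\big(|\mathbf c^T\mathbf c'|+|\mathbf a\circ\mathbf a'|\big).$$
It remains to note that $|\prod(1+z_l)-1|\le C(|\sum z_l|+\sum z_l^2)$. If all $|z_l|\le1/2$, this follows by taking logarithms. Otherwise $\sum z_l^2\ge1/4$, and the product is bounded. □

**Proof of Theorem 2(i).** A clique has at most $\Delta+1$ vertices, and a vertex lies in at most $2^\Delta$ cliques. Let $\mathbf b_j^T$ be the rows of $\mathbf B$. For $g\in\mathcal F(\mathbf B)$ put

$$r=g-g_{\rm lin}-\sum_{e\in\mathcal K}g_e,\qquad h^e=E(g\mid\mathbf X_e).$$

Then $\|r\|=\tau(g)$. Since non-empty subsets of cliques are cliques, $E(r\mid\mathbf X_e)=0$ for $e\in\mathcal K$. For a function $f$ of $\mathbf X_e$, let $\Pi f$ be $f$ minus its affine projection. By (3.1), $\|g_e\|\le\|\Pi h^e\|$.

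*Step 1: Random groups.* Let $q=\varepsilon/8$, and note that (C1) forces $\varepsilon\le1/2$. Give the vertices independent labels $\omega_j\in\{0,1,2,3\}$ with probabilities $\frac12,q,q,\frac12-2q$. Given the labels, draw the $X_j$ independently from

$$\mu_j,\qquad\psi,\qquad\psi,\qquad(\mu_j-4q\psi)/(1-4q)$$

respectively. The last is a probability measure by (C1). Unconditionally, $\mathbf X$ has its original law. Write $E_\omega$ and $\|\cdot\|_\omega$ for the expectation and norm given the labels. Each label vector has positive probability, so square integrability is preserved under this conditioning.

Let $I_2$ be the set of vertices labelled 2. Let $V_1$ be the set of vertices neither in $I_2$ nor adjacent to it, and let $I_1$ be the set of vertices of $V_1$ labelled 1. Put $\eta=\{4T(\Delta+1)\}^{-1}$. Conditionally on $I_2$, Lemma A.2 applies to $I_1\subset V_1$ with $p=q/(1-q)$, and gives vectors $\mathbf u_j$. It also applies to $I_2\subset\{1,\dots,d\}$ with $p=q$, and gives vectors which we call $\mathbf w_j$. Both are extended by zeros to $\mathbb R^d$ when needed.

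Call a clique *active* if its vertices and all their neighbours are labelled 0. This has probability at least $\alpha_0=2^{-(\Delta+1)^2}$. The vertices of an active clique lie in $V_1\setminus I_1$. Call an active clique *good* if all its vertices are regular for both $I_1$ and $I_2$, and *bad* otherwise. For good $e$ and $e'$ define

$$\gamma_{ee'}=\sum_{i\in e,\,j\in e'}\big(|\mathbf u_i^T\mathbf u_j|+|\mathbf u_i\circ\mathbf u_j|+|\mathbf w_i^T\mathbf w_j|+|\mathbf w_i\circ\mathbf w_j|\big).$$

Then $\gamma_{ee}\le C\sum_{j\in e}(|\mathbf u_j|^2+|\mathbf w_j|^2)\le C$. By Lemma A.2,

$$\Lambda=\#\{\text{bad cliques}\}+\sum_{e\ {\rm good}}\gamma_{ee}+\sum_{e,e'\ {\rm good}}\gamma_{ee'}^2\quad\text{satisfies}\quad E\Lambda\le Ck . \tag{A.3}$$

*Step 2: Reduction to Lemma A.1.* Fix the labels and let $\mathbf Z=(\mathbf X_{I_1},\mathbf X_{I_2})$. For active $e$ put

$$r^0=E_\omega(r\mid\mathbf Z),\qquad r^e=E_\omega(r\mid\mathbf X_e,\mathbf Z)-r^0,\qquad\bar r^e=E_\omega(r^e\mid\mathbf X_e).$$

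In the Hoeffding decomposition of $r$ under the conditional law, $r^e$ collects the components indexed by subsets of $e\cup I_1\cup I_2$ which meet $e$. Each component occurs for at most $2^\Delta$ active cliques. Hence

$$\sum_{e\ {\rm active}}\|r^e\|_\omega^2\le2^\Delta\|r\|_\omega^2 . \tag{A.4}$$

Now let $e$ be good and let $s,t\in[-T,T]^e$. Let $p_{e,s}(\mathbf X_{I_1})$ be the density of Lemma A.3 with
$$a_l=T\sum_{j\in e}|u_{jl}|,\qquad\mathbf c=\sum_{j\in e}s_j\mathbf u_j.$$
The choice of $\eta$ ensures that $|\mathbf a|\le1/4$. Define $p'_{e,t}(\mathbf X_{I_2})$ in the same way from $t$ and the $\mathbf w_j$. Then

$$\Phi(x,s,t)\equiv E_\omega(g\,p_{e,s}p'_{e,t}\mid\mathbf X_e=x)=E\,g\Big(\mathbf W+\sum_{j\in e}(x_j\mathbf 1_j+s_j\mathbf u_j+t_j\mathbf w_j)\Big).$$

Here $\mathbf W$ is zero on $e$, has the truncated laws of Lemma A.3 on $I_1$ and $I_2$, and has the conditional laws of the regressors elsewhere. Its law does not depend on $(x,s,t)$. The expectation converges absolutely on a set $D$ of full measure.

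The index vector of the argument of $g$ is $\mathbf B^T\mathbf W+\sum_{j\in e}(x_j+s_j+t_j)\mathbf b_j$. For each value of $\mathbf W$, the integrand is therefore affine on every set $\{x+s+t=z\}$. The same is true of $\Phi$ on $D$.

No clique meets two of the sets $e$, $I_1$ and $I_2$, and a clique which meets $e$ has only labels 0. Hence $g-r$ contributes to $\Phi$ the function $h^e(x)$ plus a function of $s$ and a function of $t$. The contribution of $r$ equals that of $r^0+r^e$. Expanding the product of the two densities gives

$$\Phi=h^e(x)+\bar r^e(x)+H(s)+K(t)+R,$$

where $H$ and $K$ are bounded and

$$R=\theta_e(s,t)+E_\omega\{r^e(p_{e,s}p'_{e,t}-1)\mid\mathbf X_e=x\},$$

$$\theta_e(s,t)=E_\omega\{r^0(p_{e,s}-1)(p'_{e,t}-1)\}.$$

By Lemma A.3 and the independence of the two groups, $\|p_{e,s}p'_{e,t}-1\|_\omega^2\le C\gamma_{ee}$. Choose $(s_e,t_e)$ at which $\theta_e^2$ is at least its average over the cube. Lemma A.1 and the Cauchy–Schwarz inequality now yield

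$$\|\Pi(h^e+\bar r^e)\|\le C\big\{|\theta_e(s_e,t_e)|+\gamma_{ee}^{1/2}\|r^e\|_\omega\big\}. \tag{A.5}$$

The norm on the left is taken for fixed labels; $\mathbf X_e$ has its original law because $e$ is active.

*Step 3: Summation over cliques.* Let $\phi_e=\pm(p_{e,s_e}-1)(p'_{e,t_e}-1)$, with the sign of $\theta_e(s_e,t_e)$. Applying Lemma A.3 to each group gives $|E_\omega\phi_e\phi_{e'}|\le C\gamma_{ee'}^2$. Thus

$$\sum_{e\ {\rm good}}|\theta_e(s_e,t_e)|=E_\omega\Big(r^0\sum_{e\ {\rm good}}\phi_e\Big)\le C\Lambda^{1/2}\|r\|_\omega .$$

We also have $\|\Pi\bar r^e\|\le\|r^e\|_\omega$. Combining these with (A.4), (A.5) and the Cauchy–Schwarz inequality, we obtain

$$\sum_{e\ {\rm good}}\|\Pi(h^e+\bar r^e)\|+\sum_{e\ {\rm bad}}\|\Pi\bar r^e\|\le C\Lambda^{1/2}\|r\|_\omega . \tag{A.6}$$

*Step 4: Averaging over the labels.* Given only that $e$ is active, $\mathbf X$ still has its original law. The average of $\bar r^e$ over the labels which make $e$ active is therefore $E(r\mid\mathbf X_e)-Er=0$. Consequently, with expectations taken over the labels,

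$$P(e\text{ good})\,\Pi h^e=E\big\{I(e\text{ good})\,\Pi(h^e+\bar r^e)\big\}+E\big\{I(e\text{ bad})\,\Pi\bar r^e\big\}.$$

Take norms and sum over $e$. By (A.6), (A.3) and $E\|r\|_\omega^2=\tau(g)^2$,

$$\sum_{e\in\mathcal K}P(e\text{ good})\,\|g_e\|\le Ck^{1/2}\tau(g).$$

Let $\mathcal K_0=\{e:P(e\text{ bad})>\alpha_0/2\}$. This family does not depend on $g$, and by (A.3) it has at most $Ck$ members. Every other clique is good with probability at least $\alpha_0/2$. This proves (4.1). □

**Proof of Theorem 2(ii).** We may assume $C_0\ge1$. Put

$$C_1=4(\Delta+1)C_0,\qquad M=\lfloor m/(2\Delta+2)\rfloor,\qquad\theta=C_0k/M .$$

Then $M\ge m/(4\Delta+4)$, so $\theta\le C_1k/m<1$.

Fix $\mathbf B$ and $g\in\mathcal F(\mathbf B)$, and write $a_e=\|G_e\|$ and $n_e=\|g_e\|$. Let $\mathcal K_1$ consist of the $M$ members of $\mathcal K\setminus\mathcal K_0$ with the largest $a_e$, or of all members if there are fewer. Let $\mathcal K_2$ be the rest of $\mathcal K\setminus\mathcal K_0$, and let $N=\sum_{\mathcal K_1\cup\mathcal K_2}n_e$. By (4.1), $\theta\tau(g)^2\ge N^2/M$. Orthogonality and the inequality $(x-y)^2\ge\theta x^2-\theta y^2/(1-\theta)$ give

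$$\begin{aligned}\|G-g\|^2&\ge\sum_{\mathcal K_1\cup\mathcal K_2}(a_e-n_e)^2+\{\tau(g)-\tau(G)\}^2\\&\ge\sum_{\mathcal K_1\cup\mathcal K_2}(a_e-n_e)^2+\frac{N^2}M-\frac\theta{1-\theta}\,\tau(G)^2 .\end{aligned} \tag{A.7}$$

Suppose that $\mathcal K_2$ is not empty, and let $a=\max_{\mathcal K_2}a_e$. On $\mathcal K_1$ we have $(a_e-n_e)^2\ge a^2-2an_e$. On $\mathcal K_2$ we have $(a_e-n_e)^2\ge a_e^2-2an_e$. So the first two terms in the last line of (A.7) add up to at least

$$\sum_{\mathcal K_2}a_e^2+Ma^2-2aN+N^2/M\ge\sum_{\mathcal K_2}a_e^2 .$$

The final bound is trivial when $\mathcal K_2$ is empty.

The cliques in $\mathcal K_0\cup\mathcal K_1$ involve at most $2M(\Delta+1)\le m$ regressors. Hence $G_{\rm lin}+\sum_{\mathcal K_0\cup\mathcal K_1}G_e$ has at most $m$ coordinate indices, and

$$\mathcal E_m^{\rm co}(G)\le\sum_{\mathcal K_2}a_e^2+\tau(G)^2\le\|G-g\|^2+\frac{\tau(G)^2}{1-\theta}.$$

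Taking the infimum over $g$ and $\mathbf B$ gives (4.2). □

## References

Artstein, S., Ball, K.M., Barthe, F. and Naor, A. (2004) On the rate of convergence in the entropic central limit theorem. *Probab. Theory Related Fields*, **129**, 381–390.

Bally, V. and Caramellino, L. (2016) Asymptotic development for the CLT in total variation distance. *Bernoulli*, **22**, 2442–2485.

Brown, L.D. (1982) A proof of the central limit theorem motivated by the Cramér–Rao inequality. In *Statistics and Probability: Essays in Honor of C.R. Rao*, pp. 141–148. Amsterdam: North-Holland.

Chen, R. and Tsay, R.S. (1993) Functional-coefficient autoregressive models. *J. Amer. Statist. Assoc.*, **88**, 298–308.

Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015) Uniform sampling for matrix approximation. In *Proc. Innovations in Theoretical Computer Science*, pp. 181–190. arXiv:1408.5099.

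Dembo, A., Kagan, A. and Shepp, L.A. (2001) Remarks on the maximum correlation coefficient. *Bernoulli*, **7**, 343–350.

DeVore, R.A. and Lorentz, G.G. (1993) *Constructive Approximation*. Berlin: Springer-Verlag.

Fan, J., Yao, Q. and Cai, Z. (2000) Adaptive varying-coefficient linear models. Discussion Paper EM/00/388, London School of Economics. Published (2003) in *J. R. Statist. Soc. B*, **65**, 57–80.

Foss, S. and Korshunov, D. (2007) Lower limits and equivalences for convolution tails. *Ann. Probab.*, **35**, 366–383.

Hastie, T.J. and Tibshirani, R.J. (1993) Varying-coefficient models (with discussion). *J. R. Statist. Soc. B*, **55**, 757–796.

Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, **19**, 293–325.

Hoyt, C.R. and Owen, A.B. (2020) Mean dimension of ridge functions. *SIAM J. Numer. Anal.*, **58**, 1195–1216.

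Johnson, O. (2020) Maximal correlation and the rate of Fisher information convergence in the central limit theorem. *IEEE Trans. Inform. Theory*, **66**, 4992–5002. arXiv:1905.11913.

Johnson, O. and Barron, A. (2004) Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields*, **129**, 391–409.

Lu, Z., Tjøstheim, D. and Yao, Q. (2007) Adaptive varying-coefficient linear models for stochastic processes: asymptotic theory. *Statistica Sinica*, **17**, 177–197.

Nummelin, E. (1978) A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, **43**, 309–318.

Stone, C.J. (1985) Additive regression and other nonparametric models. *Ann. Statist.*, **13**, 689–705.

Tao, T. (2016) A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound. Blog post, *What's New*.

Xia, Y. and Li, W.K. (1999) On single-index coefficient regression models. *J. Amer. Statist. Assoc.*, **94**, 1275–1285.

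Xue, L. and Wang, Q. (2012) Empirical likelihood for single-index varying-coefficient models. *Bernoulli*, **18**, 836–856.
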